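\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bW}{\bar W}
\newcommand{\bQ}{\bar Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Hardness of Delay Guarantees in Instantaneous-Interference-Limited CR Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a cognitive radio uplink in which $N$ secondary users share one channel and one user transmits per slot. Arrivals are Poisson. The rates allowed by the interference limit are independent across users and slots, with arbitrary finite distributions. Maximum throughput is easy to attain in this system. We prove that minimum delay is hard even to approximate. With data written in binary, it is NP-hard to distinguish feasible average delay targets from targets that stay infeasible when multiplied by any fixed constant. The factor becomes $2^{(\log N)^{1-\varepsilon}}$ unless NP has quasi-polynomial-time algorithms. These instances use exponentially small probabilities. When the data and the inverse distance to capacity are polynomially bounded, the minimum sum of average delays is still NP-hard to approximate within $2-\varepsilon$. Consequently, no polynomial-time scheduler always gets within that factor in polynomially many slots, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The proofs show that, near capacity, ties between independent channels make a single-hop uplink behave as a multihop network that carries backlog in fixed-size batches.
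\end{abstract}

\section{Introduction}
A cognitive radio (CR) network lets secondary users (SUs) transmit in a licensed band as long as the interference at the primary user (PU) stays below a limit. When the limit applies to every slot, the rate of an SU is set by the fading of its channel to the PU. Different SUs therefore have different rate distributions, and they may also need different delay guarantees. The base station (BS) must decide whether the requested guarantees can be met, and then schedule the SUs so that they are.

Ewaisha and Tepedelenlio\u{g}lu \cite{ET} posed this problem and proposed an algorithm that sorts the SUs into a priority list once per frame. Their analysis treats the buffers as M/G/1 queues and builds on Li and Neely \cite{LN}. In a nonpreemptive multiclass M/G/1 queue, the achievable delay vectors are mixtures of those of priority lists, so sorting is enough. In the slotted fading model, however, the BS can also choose the SU according to the current rates. We ask whether any efficient algorithm can approach the best delay available to such schedulers.

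For throughput the answer is well known. The MaxWeight rule stabilizes all arrival rates inside the capacity region by comparing $N$ numbers per slot \cite{TE,Stolyar}. For delay, serving the longest connected queue is optimal with symmetric on-off channels \cite{TE}. MaxWeight minimizes a workload in heavy traffic \cite{Stolyar,ES}, and it has order-optimal delay with on-off channels at a fixed load \cite{Neely}. These results do not determine which individual delay targets are feasible for heterogeneous multirate users.

The known hardness results use structure that the uplink lacks. Papadimitriou and Tsitsiklis \cite{PT} treat multiclass networks with routing, and restless bandits with arbitrary transitions. Shah, Tse and Tsitsiklis \cite{STT} use interference constraints that make the choice of a schedule for one slot intractable. Bodas and Sadiq \cite{BS} use contiguous subcarrier allocation. Periodic maintenance scheduling is NP-hard, but it has constant-factor approximations \cite{BBNS}. In the uplink there is one server, no routing, and no dependence between the channels. We know of no earlier hardness of approximation result for this model.

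This paper makes three contributions: i) We show that an uplink with independent channels can emulate a layered network that routes backlog in batches; ii) We prove that the feasibility of delay targets cannot be decided within any constant factor unless $\mathrm P=\mathrm{NP}$, nor within $2^{(\log N)^{1-\varepsilon}}$ unless NP has quasi-polynomial-time algorithms. For independent channels this result uses exponentially small probabilities and loads exponentially close to capacity; iii) For polynomially bounded data, we prove that the minimum sum of delays is NP-hard to approximate within $2-\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this excludes efficient schedulers that approach the optimum in polynomially many slots for all rate distributions.

The combinatorial side of the proofs draws on earlier work. The use of two-prover games in ii) follows the reductions for fixed-charge network design in \cite{EKS,CKLN}. The factor $2$ in iii) comes from a coverage theorem, and a similar integration, used for min-sum set cover in \cite{FLT}. The new step is to produce routing and fixed charges from independent fading and average delay alone.

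Section \ref{Model} describes the system and Section \ref{Problem} states the computational problems. Section \ref{Reduction} develops the reduction and gives the main theorems. Section \ref{Conclusion} concludes, and the appendices contain the proofs of the theorems.

\section{Network Model}
\label{Model}
We use the slotted model of \cite{ET}, without its M/G/1 approximation. One BS serves $N$ SUs, indexed by $0,\dots,N-1$, over a channel that is licensed to one PU.

\subsection{Channel and Interference Model}
In slot $t$, SU $i$ has power gain $\gamma_i(t)$ to the BS and $g_i(t)$ to the PU. Its largest permitted power is $P_i(t)=\min(I_{\rm inst}/g_i(t),P_{\max})$, so it can send up to
\begin{equation}
R_i(t)=\big\lfloor T_{\rm s}B_{\rm w}\log\big(1+P_i(t)\gamma_i(t)\big)\big\rfloor
\label{Rate}
\end{equation}
packets. Here $T_{\rm s}$ is the slot length, $B_{\rm w}$ is the bandwidth, and logarithms are natural. The rate vectors are i.i.d.\ over slots. They have independent coordinates unless we say otherwise. We describe each SU by the table of its possible rates and their probabilities.

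Any tables with rates in $\{0,\dots,B\}$ can occur. Take $\gamma_i=I_{\rm inst}=1$, $P_{\max}=e-1$ and $T_{\rm s}B_{\rm w}=B$. Then \eqref{Rate} takes each of these values on an interval of values of $g_i$, so a piecewise constant density for $g_i$ gives the required table. Thus the channels in all our instances need differ only in their gains to the PU.

\subsection{Queuing Model}
The arrivals $A_i(t)$ are independent Poisson variables with means $\lambda_i>0$, and are independent of the channels. The buffers are infinite and start empty. If SU $i$ sends $M_i(t)$ packets, then
\[
Q_i(t+1)=Q_i(t)-M_i(t)+A_i(t).
\]
We define average delay through Little's law:
\[
\bQ_i(T)=\frac1T\sum_{t=0}^{T-1}\E Q_i(t),\qquad
\bW_i(T)=\frac{\bQ_i(T)}{\lambda_i}.
\]
The upper limits of these quantities as $T\to\infty$ are written $\bQ_i$ and $\bW_i$.

\subsection{Transmission Process}
A \emph{scheduler} observes the past and the current rates, and selects at most one SU. That SU sends $M_i(t)\le\min(R_i(t),Q_i(t))$ packets, and the others send none. The scheduler may be randomized, may know all the statistics, and may use unlimited memory and computation. The \emph{capacity region} is the set of mean service vectors that can be offered when all buffers are full.

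\section{Problem Statement}
\label{Problem}
Given convex increasing costs $h_i$ and targets $d_i$, the problem of \cite{ET}, posed over all schedulers, is
\begin{equation}
\begin{array}{ll}
\text{minimize}&\sum_i h_i(\bW_i)\\
\text{subject to}&\bW_i\le d_i\quad\text{for all }i.
\end{array}
\label{Main}
\end{equation}
We study its two parts separately. The first asks whether $d$ is \emph{feasible}, that is, whether some scheduler meets all the constraints. The second drops the constraints and minimizes a weighted sum of the delays. We write $\mathrm{OPT}$ for the infimum of the unweighted sum $\sum_i\bW_i$. The tables, arrival rates, targets and weights are rational numbers written in binary.

\begin{Def}
A family of instances is \emph{polynomially bounded} if there is a constant $c$ such that each instance has length at most $N^c$, all its nonzero data lie in $[N^{-c},N^c]$, and the vector $(\lambda_i+N^{-c})_i$ belongs to the capacity region.
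\end{Def}

Throughout, $N$ is sufficiently large. The notation $O(\cdot)$ and $o(\cdot)$ refers to $N\to\infty$ and is uniform in all other quantities.

\section{Proposed Reduction and Hardness Results}
\label{Reduction}
Let $R^*=\max_iR_i$. We choose the total arrival rate just below $\E R^*$. A scheduler with moderate backlog then has almost no freedom except in breaking ties. Suppose that two SUs tie at rate $r$ and the slot goes to the first instead of the second. The effect is to move $r$ packets of backlog from the first SU to the second. We use such ties as the links of a network.

\subsection{Routing Backlog Through Ties}
\begin{Def}
A \emph{layout} consists of a law for the rate vector, a set of directed arcs between SUs, and a division of the SUs into $n\ge1$ \emph{sources}, some \emph{relays}, and one \emph{drain}, which is SU $0$. An arc $a$ runs from its tail to its head and has a positive integer \emph{size} $r_a$. Two SUs are joined by at most one arc. No arc enters a source or leaves the drain. The tails of the arcs entering the drain are relays, called \emph{bulk relays}.
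\end{Def}

A layout divides the slots into three kinds.
\begin{itemize}
\item A slot \emph{offers} arc $a$ if $R^*=r_a$ and the SUs with rate $R^*$ are exactly the two ends of $a$. Let $\kappa_a$ be the probability of this event.
\item A slot is \emph{plain} if exactly one SU has rate $R^*$, and that SU is not a relay with an outgoing arc of size $R^*$.
\item Every other slot is \emph{lost}.
\end{itemize}
The \emph{default} rule selects the head of the offered arc in the first case, the SU with rate $R^*$ in the second, and nobody in the third. Let $S_i^0(t)$ be $R^*(t)$ if the default rule selects $i$, and $0$ otherwise.

Given $f\in(0,1]$, put $F=nf$ and $\delta=f/N^4$. Put $b_i=f$ at a source, $b_i=0$ at a relay, and $b_0=-F-\delta$. The arrival rates are
\begin{equation}
\lambda_i=\E S_i^0+b_i-\delta .
\label{Arrivals}
\end{equation}
Under the default rule, each source thus gains backlog at a rate close to $f$, and the drain has just enough spare service to absorb it. We write $\sigma_i^2=\lambda_i+\Var S_i^0$. For a relay $i$, let $c_i$ be the sum of $\kappa_ar_a$ over its incoming arcs.

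\begin{Def}
A layout is \emph{admissible} with parameters $f$, $H\ge N$ and $B\ge N^{12}H^2/f$ if the following hold.
\begin{itemize}
\item[(C1)] The rate $B$ occurs only at the drain and the bulk relays, and all other rates are at most $H$. Two distinct rate values differ by at least $1/(2N)$ times the larger.
\item[(C2)] $\E[R^*\one\{\text{lost}\}]\le\delta$, and all $\lambda_i$ are positive.
\item[(C3)] Every source has an outgoing arc. Each such arc has $N\le r_a\le2N$ and $\kappa_a\ge4f/N$. For a source $i$ we set $\rho_i=N$.
\item[(C4)] Every relay $i$ has an outgoing arc, and a number $\rho_i>0$ that is at least each incoming size and at most each outgoing size, such that $\rho_i\sum_{a\text{ leaving }i}\kappa_a\ge4c_i$.
\item[(C5)] A bulk relay $x$ has only one outgoing arc. Its size is $B$. Moreover, $\rho_x=B/N$ and $c_x\le N^2f$.
\end{itemize}
\end{Def}

Fix an admissible layout. For $i\ne0$ we have $S_i^0\le H$, and hence $\sigma_i^2\le3H^2$. For the lower bounds, consider any scheduler and horizon with
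\begin{equation}
T\ge B^8,\qquad \sum_i\bQ_i(T)\le B^4 .
\label{Moderate}
\end{equation}
Say that arc $a$ is \emph{used} in a slot if it is offered and its tail sends at least $r_a/2$ packets. A used arc carries flow $r_a$. Let $\mathrm{in}_i(t)$ and $\mathrm{out}_i(t)$ be the flows entering and leaving $i$. Put
\[
\xi_i(t)=A_i(t)-\lambda_i-S_i^0(t)+\E S_i^0 .
\]
These variables are i.i.d.\ over slots, with mean zero and variance $\sigma_i^2$. Define the error $\zeta_i(t)$ by
\begin{multline}
Q_i(t+1)-Q_i(t)\\
=b_i+\mathrm{in}_i(t)-\mathrm{out}_i(t)+\xi_i(t)+\zeta_i(t).
\label{Balance}
\end{multline}

\begin{lma}
\label{Routing}
Under \eqref{Moderate}, $\sum_i\E Q_i(t)\le\delta T$ for all $t\le T$, and
\[
\frac1T\sum_{t<T}\sum_i\E|\zeta_i(t)|\le\frac{10f}{N^2}.
\]
\end{lma}
\begin{proof}
The expected total backlog starts at zero and grows by at most $\sum_i\lambda_i\le B$ per slot. If it exceeded $\delta T$ at a time $t\le T$, it would exceed $\delta T/2$ in the preceding $\lfloor\delta T/(2B)\rfloor$ slots. Since $\delta\ge1/B$, its time average would be at least $\delta^2T/(8B)>B^4$. This contradicts \eqref{Moderate}.

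Let $w(t)=R^*(t)-\sum_iM_i(t)\ge0$ be the wasted service. By \eqref{Arrivals}, (C2) and the first assertion,
\[
\frac1T\sum_{t<T}\E w(t)\le\E R^*-\sum_i\lambda_i+\delta\le(N+3)\delta .
\]
Put $S_i=S_i^0+\mathrm{out}_i-\mathrm{in}_i$, so that $\zeta_i=S_i-M_i-\delta$. We claim that
\begin{equation}
\sum_i|S_i-M_i|\le4Nw+R^*\one\{\text{lost}\}.
\label{Waste}
\end{equation}
In a lost slot $S=0$, and the claim holds. In any other slot, $S$ gives $R^*$ to one SU. If the scheduler selects that SU, the left side equals $w$. Otherwise it selects nobody, or an SU with a smaller rate, or the tail of an offered arc that then sends fewer than $R^*/2$ packets. In each case $w\ge R^*/(2N)$, while the left side is at most $2R^*$. This proves \eqref{Waste}. The average in the lemma is therefore at most $(4N(N+3)+1+N)\delta\le10N^2\delta$.
\end{proof}

Lemma \ref{Routing} shows that backlog moves only along the arcs, up to noise and a small error. We now observe the system over a window that is long compared with the noise, but short compared with the time needed to fill a batch of size $B$. Put
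\[
\tau=\lceil B/(N^4f)\rceil .
\]
The lower bound on $B$ gives $\tau\le B^2$ and
\begin{equation}
H\sqrt\tau\le f\tau/N^4 .
\label{Noise}
\end{equation}
Choose $t_0$ uniformly from $\{0,\dots,T-\tau\}$, independently of everything else. The window consists of slots $t_0,\dots,t_0+\tau-1$. For any nonnegative process $X$ and $0\le j<\tau$,
\begin{equation}
\E X(t_0+j)\le\frac{1+o(1)}T\sum_{t<T}\E X(t).
\label{Average}
\end{equation}
Let $\In_i$, $\Out_i$ and $\cE_i$ be the sums over the window of $\mathrm{in}_i$, $\mathrm{out}_i$ and $\xi_i+\zeta_i$. Equation \eqref{Balance}, Lemma \ref{Routing} and \eqref{Noise} give
\begin{gather}
Q_i(t_0+\tau)-Q_i(t_0)=b_i\tau+\In_i-\Out_i+\cE_i,
\label{Window}\\
\sum_{i\ne0}\E|\cE_i|=o(f\tau).
\label{Error}
\end{gather}
For $0\le s\le1$, let $\cS_s$ be the random set of bulk relays $x$ with $Q_x(t_0)\ge sB$.

\begin{lma}
\label{Charge}
Under \eqref{Moderate}, uniformly in $s$,
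\[
\E\sum_{x\in\cS_s}\In_x\ge(1-s-o(1))F\tau .
\]
\end{lma}
\begin{proof}
Consider the total backlog of any fixed group of SUs. Averaging its change over $t_0$ gives a telescoping sum. By Lemma \ref{Routing}, the expected change has absolute value at most $\tau\delta T/(T-\tau+1)=o(f\tau)$. Sum \eqref{Window} first over the sources and the relays that are not bulk relays, and then over all $i\ne0$. With $x$ ranging over the bulk relays, we obtain
\begin{equation}
\begin{aligned}
\E\textstyle\sum_x\In_x&=(1+o(1))F\tau,\\
\E\textstyle\sum_x\Out_x&=(1+o(1))F\tau .
\end{aligned}
\label{Totals}
\end{equation}

Let $\Delta_x$ be the change of $\min(Q_x,(s+1/N)B)$ over the window. On every sample path,
\begin{multline}
\Delta_x\ge\one\{x\notin\cS_s\}\min(\In_x,B/N)\\
-(s+2/N)\Out_x-|\cE_x|.
\label{Crossing}
\end{multline}
If $\Out_x=0$, this follows from \eqref{Window}, because truncation is nondecreasing and $1$-Lipschitz. Otherwise $\Out_x\ge B$, and the right side is at most $-(s+1/N)B\le\Delta_x$.

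Telescoping again gives
\[
\sum_x\E\Delta_x\le\frac{2NB\tau}{T-\tau+1}=o(f\tau).
\]
Next, $\In_x$ is at most the total size of the incoming arcs offered in the window. That total has mean $c_x\tau\le B/N$ and variance at most $H^2\tau$. Hence $\E(\In_x-B/N)^+\le H\sqrt\tau$. Summing \eqref{Crossing} over $x$ and using \eqref{Noise}, \eqref{Error} and \eqref{Totals} yields
\[
\E\sum_{x\notin\cS_s}\In_x\le(s+o(1))F\tau .
\]
Subtract this from the first line of \eqref{Totals}.
\end{proof}

Lemma \ref{Charge} provides a fixed charge. Most of the flow must enter relays that already hold a constant fraction of a batch, however small their individual shares of the flow may be.

\subsection{Algorithm}
For the upper bounds, we turn a choice of routes into a scheduler. Each source opens one of its outgoing arcs, and all arcs leaving relays are open.

\noindent{\bf Counter Algorithm:}
\begin{enumerate}
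\item The BS keeps a counter $C_i$ for each SU, initially zero.
\item If the slot offers an open arc $a$ and the counter of its tail is at least $r_a$, the BS selects the tail. It moves $r_a$ from the counter of the tail to that of the head.
\item Otherwise the BS follows the default rule.
\item The selected SU $i$, if any, sends $\min(R_i,Q_i)$ packets.
\item The BS replaces every $C_i$ by $(C_i+b_i)^+$ and goes to Step 2 for the next slot.
\end{enumerate}
The positive part in Step 5 matters only for the drain. For $i\ne0$, let $\hat r_i$ be the largest size of an arc leaving $i$.

\begin{lma}
\label{Counter}
In an admissible layout, the Counter Algorithm satisfies the following for all $t$.
\begin{itemize}
\item[(a)] $\E Q_i(t)\le\E C_i(t)+\sigma_i^2/(2\delta)+\lambda_i$ for every $i$.
\item[(b)] For $i\ne0$, $C_i(t)\le\hat r_i+\rho_i+L_i(t)$, where $L_i(t)\ge0$ and $\Pr(L_i(t)\ge z)\le e^{-z/\rho_i}$ for $z\ge0$.
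\item[(c)] $\E C_0(t)=O(NB\log B)$.
\end{itemize}
Moreover, $(\lambda_i+\delta)_i$ belongs to the capacity region.
\end{lma}
\begin{proof}
(a) Let $S_i(t)$ be $R_i(t)$ if the algorithm selects $i$, and $0$ otherwise. By construction,
\begin{equation}
C_i(t+1)\ge C_i(t)+b_i+S_i^0(t)-S_i(t).
\label{CounterStep}
\end{equation}
Define $Z_i(0)=0$ and
\[
Z_i(t)=\big(Z_i(t-1)+A_i(t-1)-S_i^0(t)-b_i\big)^+ .
\]
Since $Q_i(t+1)=(Q_i(t)-S_i(t))^++A_i(t)$, induction using \eqref{CounterStep} gives
\[
(Q_i(t)-S_i(t))^+\le C_i(t+1)+Z_i(t).
\]
The process $Z_i$ is a reflected random walk whose steps have mean $-\delta$ and variance $\sigma_i^2$. Kingman's bound \cite{Kingman} gives $\E Z_i(t)\le\sigma_i^2/(2\delta)$, which proves (a).

(b) For a source let $K(t)=f$. For a relay let $K(t)$ be the size of the incoming arc offered in slot $t$, or zero if none is offered. Let $\chi(t)$ indicate that an open arc leaving $i$ is offered, and put $X=K-\rho_i\chi$.

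If $C_i(t)\ge\hat r_i$, then $C_i(t+1)\le C_i(t)+X(t)$. Otherwise $C_i(t+1)\le\hat r_i+\rho_i$. Thus the pathwise bound holds with $L_i(0)=0$ and $L_i(t+1)=(L_i(t)+X(t))^+$. Since $0\le K\le\rho_i$, conditions (C3) and (C4) give
\[
\E e^{X/\rho_i}\le1+(e-1)\frac{\E K}{\rho_i}-(1-e^{-1})\E\chi\le1 .
\]
Now $L_i(t)$ has the law of the maximum, up to time $t$, of a random walk with steps $X$. The maximal inequality for nonnegative supermartingales gives the tail bound.

(c) Put $G=\sum_{i\ne0}C_i$ and $Y=C_0+G$. Then
\[
Y(t+1)=\max\big(Y(t)-\delta,\,G(t+1)\big),
\]
so $C_0(t)\le\max_{0\le j\le t}(G(t-j)-\delta j)$. By (b), at every time $\Pr(G>2NB+z)\le Ne^{-z/(NB)}$. A union bound over $j$ gives
\[
\Pr\big(C_0(t)>2NB+z\big)\le\frac{2N^2B}{\delta}\,e^{-z/(NB)} .
\]
Integrating the smaller of this bound and $1$ proves (c).

Finally, the counters have bounded means. Averaging \eqref{CounterStep} shows that the long-run offered service is at least $\E S_i^0+b_i=\lambda_i+\delta$.
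\end{proof}

\subsection{Hardness Results}
\begin{thm}
\label{Feasibility}
Consider uplinks with independent channels and data written in binary.
\begin{itemize}
\item[(a)] For every constant $\alpha\ge1$, it is NP-hard to distinguish instances in which $d$ is feasible from instances in which $\alpha d$ is infeasible.
\item[(b)] For every fixed $\varepsilon\in(0,1)$, no polynomial-time algorithm makes this distinction with $\alpha=2^{(\log N)^{1-\varepsilon}}$, unless every problem in NP has a deterministic quasi-polynomial-time algorithm.
\end{itemize}
The same factors apply to approximating the minimum weighted sum of delays. If the rates may be correlated across SUs and are given by a joint table, all these statements hold on polynomially bounded instances.
\end{thm}
\begin{proof}
See Appendices \ref{Tables} and \ref{ProofOne}.
\end{proof}

Theorem \ref{Feasibility} concerns admission control. Unless $\mathrm P=\mathrm{NP}$, any efficient test that accepts all feasible targets also accepts some targets that every scheduler misses by an arbitrarily large factor. For independent channels, its instances evolve over exponentially long times. The next theorem has only polynomial time scales, and it needs neither weights nor constraints.

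\begin{thm}
\label{Sum}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $2-\varepsilon$, even on a polynomially bounded family of uplinks with independent channels.
\end{thm}
\begin{proof}
See Appendices \ref{Tables} and \ref{ProofTwo}.
\end{proof}

A long-run average ignores any finite start-up period, during which a scheduler could perform an exhaustive search. A lower bound for online schedulers must therefore also take their convergence time into account.

\begin{cor}
\label{Online}
Fix $\varepsilon\in(0,1)$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a polynomially bounded family with independent channels on which no randomized algorithm has both of the following properties. It schedules the first $T$ slots in time polynomial in $N$ and $T$. For some constant $c$, it achieves $\sum_i\bW_i(T)\le(2-\varepsilon)\mathrm{OPT}$ for all $T\ge N^c$.
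\end{cor}
\begin{proof}
Use the instances of Appendix \ref{ProofTwo} with gap $2-\varepsilon/2$. The lower bound proved there holds at every horizon $T\ge N^{720}$. Simulate the algorithm for $T=\lceil N^{\max(c,720)}\rceil$ slots. The cost of one run is at most $\sum_i\lambda_i^{-1}\sum_{t<T}A_i(t)$, whose second moment is polynomially bounded. Polynomially many runs therefore estimate $\sum_i\bW_i(T)$ within an additive error of $1$, with high probability. This separates the two cases of the reduction.
\end{proof}

Under this assumption, a guarantee of the kind sought in \cite{ET}, with a gap $O(1/V)$ for a control parameter $V$, cannot hold against all schedulers if its constant, running time and convergence time are polynomial in $N$, $V$ and the numerical data. This does not affect the optimality of priority lists in the M/G/1 model of \cite{LN}.

\section{Conclusion}
\label{Conclusion}
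We have shown that average delay is hard to approximate in a single-channel uplink with independent fading. With binary data, no constant factor is achievable in polynomial time for either feasibility or weighted delay, unless $\mathrm P=\mathrm{NP}$. With polynomially bounded data, the same holds for every constant factor below $2$ for the sum of delays. The difficulty comes from the indivisible slot: near capacity, an SU must collect a nearly full batch before it can use a high rate without waste.

The constructions use designed rate tables and loads that approach capacity as $N$ grows. They do not cover on-off channels, Rayleigh fading, or a fixed load below capacity. We also leave open whether the factor $2$ can be increased for polynomially bounded independent channels.

\appendices
\section{Channel Tables Used in Both Proofs}
\label{Tables}
Both proofs use the following entries, with $p=N^{-10}$, a parameter $\eta\le p$, and $p_B=8N^3f/B$.
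\begin{itemize}
\item The drain has rate $B$ with probability $1-\eta$.
\item The sources are numbered $v=1,\dots,n$. Source $v$ has rate $N+v$ with probability $1/(4N)$.
\item Every arc leaving source $v$ has size $N+v$, and its head has rate $N+v$ with probability $p$.
\item Every bulk relay has rate $B$ with probability $p_B$.
\end{itemize}
Each proof adds entries for the relays, at rates in $(2N,H]$. All remaining probability is placed on rate zero, and the SUs are independent.

Call an SU \emph{steady} if its rate is zero with probability $\eta$ and exceeds $2N$ otherwise. The drain is steady. In both proofs, every relay that is not steady has a nonzero rate with probability at most $2Np$. Let $\omega$ be the probability that all steady SUs have rate zero, and set
\[
f=\omega p/32 .
\]

An arc $a$ leaving a source is offered only if both ends have rate $r_a$ and all steady SUs have rate zero. Its ends are not steady, so this event has probability $\omega p/(4N)=8f/N$. The arc is certainly offered if all the remaining SUs also have rate zero, which has probability at least $3/4-2N^2p\ge1/2$. Thus
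\begin{equation}
4f/N\le\kappa_a\le8f/N,\qquad 4f\le\kappa_ar_a\le16f .
\label{SourceArc}
\end{equation}
This gives (C3). An arc entering the drain has $\kappa_a\ge p_B(1-\eta-Np_B)\ge p_B/2$. Hence a bulk relay with $c_x\le N^2f$ satisfies (C4) and (C5).

A slot with $R^*=B$ is lost only if the drain has rate zero or two relays have rate $B$. A slot with $0<R^*\le2N$ is lost only if all steady SUs have rate zero and two relays have rate $R^*$. These slots contribute at most
\begin{equation}
B(N\eta p_B+N^2p_B^2)+2N^4\omega p^2=O(f/N^6)=o(\delta)
\label{LostMass}
\end{equation}
to $\E[R^*\one\{\text{lost}\}]$.

The rates \eqref{Arrivals} are positive at the sources. They are positive at the heads of arcs leaving sources by \eqref{SourceArc}, and at the drain because $Bp_B/2>F+2\delta$. Each $\E S_i^0$ is a sum of polynomially many products of marginal probabilities and rates. The arrival rates can therefore be computed exactly in polynomial time.

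\section{Proof of Theorem \ref{Feasibility}}
\label{ProofOne}
\subsection{The Starting Problem}
There is a constant $c_0>0$ for which it is NP-hard to distinguish $3$-colorable $5$-regular graphs from those in which every $3$-coloring leaves at least a fraction $c_0$ of the edges monochromatic \cite{FHKS}. Call these the yes and no cases.

Given such a graph and an integer $\ell$, form the usual repeated game. Let $\mathcal U$ be the set of $\ell$-tuples of vertices and $\mathcal V$ the set of $\ell$-tuples of edges. Join $u\in\mathcal U$ to $v\in\mathcal V$ if each coordinate of $u$ is an end of the corresponding edge of $v$. Every $v$ has $D=2^\ell$ neighbors, and every $u$ has $5^\ell$.

A label of $u$ colors its coordinates, in one of $3^\ell$ ways. A label of $v$ properly colors the ends of each coordinate separately, in one of $6^\ell$ ways. It induces a label of each neighbor of $v$. A labeling satisfies a neighboring pair $(u,v)$ if the label of $u$ is the induced one. We use two facts.
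\begin{itemize}
\item In the yes case, take a proper coloring and permute the colors independently at random in each coordinate. The resulting labeling satisfies all pairs, and each individual label is uniformly distributed. This symmetrization is from \cite{FHKS}.
\item In the no case, the game with $\ell=1$ has value at most $1-c_0/2$. By the parallel repetition theorem \cite{Raz}, every labeling satisfies at most a fraction $2^{-c_1\ell}$ of the pairs, for an absolute constant $c_1\in(0,1)$.
\end{itemize}

\subsection{The Uplink}
Create a source for each $v\in\mathcal V$, an \emph{inner relay} $y$ for each label of each $v$, and a bulk relay $x$ for each label of each $u\in\mathcal U$. A source has arcs to its own inner relays. An inner relay has arcs to the $D$ bulk relays whose labels it induces.

Number the bulk relays $x_1,\dots,x_J$, and put
\begin{gather*}
\eta=p,\qquad f=\frac{\eta^{J+1}p}{32},\qquad r=\frac{N^4}{\delta},\\
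H=2r,\qquad B=\frac{N^{12}H^2}{f},\qquad\kappa=\frac{128f}{Dr}.
\end{gather*}
Arcs entering $x_j$ have the integer size $r_j=(2-j/N)r$, which lies in $[r,2r]$. Add the following entries to the tables of Appendix \ref{Tables}.
\begin{itemize}
\item Bulk relay $x_j$ has rate $r_j$ with probability $1-\eta-p_B$.
\item An inner relay with an arc to $x_j$ has rate $r_j$ with probability $\kappa\eta^{-j}$, which is at most $4\eta p$.
\end{itemize}
The steady SUs are the drain and the bulk relays, so $\omega=\eta^{J+1}$, as required. All data have polynomially many bits, and (C1) holds.

For $r_j$ to be the largest rate, the drain and $x_1,\dots,x_{j-1}$ must have rate zero. This has probability $\eta^j$, so an arc $a$ from $y$ to $x_j$ has $\kappa_a\le\kappa$. Given these zero rates and $R_y=r_j$, the arc is offered whenever $x_j$ has rate $r_j$, no later bulk relay has rate $B$, and all other inner relays have rate zero. It follows that
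\begin{equation}
\kappa/2\le\kappa_a\le\kappa .
\label{InnerArc}
\end{equation}

By \eqref{SourceArc} and \eqref{InnerArc}, an inner relay satisfies (C4) with $\rho_y=r$, since $rD\kappa/2=64f$. A bulk relay has $c_x\le2Nr\kappa\le N^2f$. It has an incoming arc, so $\E S_x^0\ge64f/D\ge2\delta$ and $\lambda_x>0$.

A slot with $R^*=r_j$ is lost only if an inner relay has rate $r_j$ while $x_j$ has rate zero, or if two inner relays have rate $r_j$. Its probability is at most $N\kappa\eta+4N^2\kappa\eta p$. Multiplying by $2r$ and summing over $j$ gives $O(N^2\eta f)=o(\delta)$. Together with \eqref{LostMass}, this proves (C2). The layout is admissible.

Define the targets by $d_i=q_i/\lambda_i$, where
\[
q_x=\frac{3B}{3^\ell},\qquad q_y=\frac{5r}{6^\ell},\qquad q_v=r,\qquad q_0=B^3 .
\]
Also define
\[
\cJ=\frac{\sum_x\bQ_x}{B|\mathcal U|}
+\frac{\sum_y\bQ_y+\sum_v\bQ_v}{r|\mathcal V|}
+\frac{\bQ_0}{B^3}.
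\]
This is a weighted sum of delays. We write $\cJ(T)$ for its finite-horizon version. A scheduler that meets the targets $\alpha d$ has $\cJ\le10\alpha$.

\subsection{The Yes Case}
Draw the random satisfying labeling at time zero. Open the arc from each source to its chosen label, and run the Counter Algorithm. The counters of all unchosen relays stay at zero. By Lemma \ref{Counter}(b), the mean counter is at most $4N$ at a source, $4r$ at a chosen inner relay, and $2B$ at a chosen bulk relay.

Sources and inner relays have $S_i^0\le2N$. For them, $\sigma_i^2/(2\delta)+\lambda_i\le N^3/\delta=r/N$. For bulk relays the same expression is at most $2H^2/\delta\le B/N$. Inner and bulk relays are chosen with probabilities $6^{-\ell}$ and $3^{-\ell}$, and $N\ge6^\ell$. Lemma \ref{Counter}(a) now gives $\bQ_i\le q_i$ for $i\ne0$. For the drain it gives
\[
\bQ_0\le B^2/\delta+O(NB\log B)\le B^3 .
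\]
Thus $d$ is feasible, and this scheduler has $\cJ\le10$.

\subsection{The No Case}
Suppose that some scheduler has $\cJ(T)\le\Lambda$, where $1\le\Lambda\le N$ and $T\ge B^8$. We construct a labeling that satisfies a fraction $\Omega(\Lambda^{-3})$ of the pairs.

Condition \eqref{Moderate} holds. Put $\cS=\cS_{1/4}$. By \eqref{Average},
\begin{equation}
\E|\cS|\le5\Lambda|\mathcal U| .
\label{ListSize}
\end{equation}
Let $\Phi_v$ be the flow in the window from the inner relays of $v$ to $\cS$. Lemma \ref{Charge} gives
\begin{equation}
\E\sum_v\Phi_v\ge(3/4-o(1))F\tau .
\label{FlowToS}
\end{equation}
Put $\beta=1/(2048\Lambda)$. Call $v$ \emph{good} if one of its inner relays has at least $\beta D$ arcs to $\cS$, and \emph{bad} otherwise.

First consider the bad sources. Condition on $t_0$ and on the history before a slot $t$ of the window. This determines $\cS$ and $Q(t)$, and the rates in slot $t$ are independent of it. An inner relay $y$ can use an outgoing arc only if $Q_y(t)\ge r/2$. If $y$ belongs to a bad source, then by \eqref{InnerArc} its conditional mean flow to $\cS$ in that slot is at most
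\[
\beta D\kappa\cdot2r\,\one\{Q_y(t)\ge r/2\}\le512\beta f\,Q_y(t)/r .
\]
Sum over $y$ and over the window. Using \eqref{Average} and $\sum_y\bQ_y(T)\le\Lambda r|\mathcal V|$, we get
\begin{equation}
\E\sum_{v\text{ bad}}\Phi_v\le(1/4+o(1))F\tau .
\label{BadFlow}
\end{equation}

Next, sum \eqref{Window} over a source $v$ and its inner relays. With $i$ ranging over this group,
\[
\Phi_v\le f\tau+\sum_i\big(Q_i(t_0)+|\cE_i|\big).
\]
Summed over all $v$, the last term has expectation at most $2\Lambda r|\mathcal V|+o(f\tau)$. This is $o(f\tau)$, because $f\tau\ge B/N^4$. With \eqref{FlowToS} and \eqref{BadFlow}, it follows that the expected fraction of good sources is at least $1/2-o(1)$.

That fraction is therefore at least $1/4$ with probability at least $1/3-o(1)$. By \eqref{ListSize}, the event $|\cS|>20\Lambda|\mathcal U|$ has probability at most $1/4$. Fix a realization with $|\cS|\le20\Lambda|\mathcal U|$ in which at least a quarter of the sources are good.

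Give each good $v$ a label that witnesses its goodness, and label the other sources arbitrarily. For at least a fraction $\beta/4$ of the neighboring pairs $(u,v)$, the induced label of $u$ lies in $\cS$. At most a fraction $\beta/8$ of the elements $u$ have more than $160\Lambda/\beta$ labels in $\cS$. By regularity, they belong to at most a fraction $\beta/8$ of the pairs. Give each $u$ a uniformly random label from those it has in $\cS$, or any label if it has none. The expected fraction of satisfied pairs is at least
\[
\frac\beta8\cdot\frac{\beta}{160\Lambda}=\Omega(\Lambda^{-3}).
\]

In the no case this fraction is at most $2^{-c_1\ell}$. Since $N\ge6^\ell$, every scheduler has $\cJ(T)=\Omega(2^{c_1\ell/3})$ for all $T\ge B^8$. Hence $\cJ=\Omega(2^{c_1\ell/3})$, and $\alpha d$ is infeasible unless $\alpha=\Omega(2^{c_1\ell/3})$.

\subsection{Completing the Proof}
If the original graph has $n_0$ vertices, then $N\le4(15n_0)^\ell$. A large constant $\ell$ proves (a). For (b), take $\ell=\lceil(\log n_0)^{2/\varepsilon}\rceil$. The reduction then runs in quasi-polynomial time and $(\log N)^{1-\varepsilon}=o(\ell)$. The bounds on $\cJ$ prove the statement about weighted sums.

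For correlated channels, keep the same arcs, take $f=N^{-10}$, and define $\delta,r,r_j,H,B,\kappa,p_B$ by the same formulas. Give probability $\kappa_a=8f/N$, $\kappa$ or $p_B$ to each arc leaving a source, an inner relay or a bulk relay, respectively. These probabilities sum to less than $1/2$. With probability $\kappa_a$, let both ends of $a$ have rate $r_a$ and all other SUs have rate zero. With the remaining probability, let all rates be zero.

No slot with $R^*>0$ is lost. Bounds \eqref{SourceArc} and \eqref{InnerArc} hold, so the layout is admissible. Lemmas \ref{Routing}--\ref{Counter} do not use independence across SUs, and the two cases above apply unchanged. The data are now polynomially bounded, and Lemma \ref{Counter} gives the required distance from the capacity boundary. \hfill$\square$

\section{Proof of Theorem \ref{Sum}}
\label{ProofTwo}
\subsection{The Starting Problem}
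We use a theorem of Feige, Lov\'asz and Tetali \cite{FLT}, which builds on \cite{Feige}. The input is a family of $m$ nonempty sets covering $n$ points, and an integer $k\le m$. For every fixed $\theta>0$, it is NP-hard to distinguish the following cases.\footnote{In \cite{FLT} the bound is $1-(1-1/k)^j+\theta$, for $j$ up to an arbitrary constant multiple of $k$. Our form follows, because bounded $k$ can be handled by enumeration and our bound is trivial for $j\ge k\log(1/\theta)$.}
\begin{itemize}
\item Yes: some $k$ sets cover all the points.
\item No: for every $j$, any $j$ sets cover at most a fraction $1-e^{-j/k}+\theta$ of the points.
\end{itemize}

\subsection{The Uplink}
Create a source $v$ for each point and a bulk relay $x$ for each set, so that $N=n+m+1$. Join $v$ to $x$ if the set contains the point. Put
\[
\eta=N^{-22},\quad f=\frac{\eta p}{32},\quad H=2N^{17},\quad B=N^{90}.
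\]
Number the relays $x=1,\dots,m$. Add one entry to each of their tables: relay $x$ has rate $(N+x)N^{16}$ with probability $pN/(N+x)$. This entry gives the relays nearly equal arrival rates, much larger than those of the sources, and so removes the need for weights.

Only the drain is steady. Each new rate belongs to one SU, so a slot in which it is the largest rate is plain. By \eqref{SourceArc}, $c_x\le16Nf\le N^2f$. Condition (C1) holds, and Appendix \ref{Tables} shows that the layout is admissible.

The new entry contributes $(1-o(1))\eta pN^{17}$ to $\E S_x^0$. The other entries contribute at most $2N^2\eta p$. Using \eqref{Arrivals}, we obtain
\begin{equation}
\lambda_x=(1+o(1))N^{-15},\quad \frac f2\le\lambda_v\le\eta,\quad\lambda_0\ge\frac B2 .
\label{Lambdas}
\end{equation}
By Lemma \ref{Counter}, the family is polynomially bounded. Put
\[
\Gamma=kBN^{15}.
\]
We show that $\mathrm{OPT}$ is at most about $\Gamma/2$ in the yes case and at least about $\Gamma$ in the no case.

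\subsection{The Yes Case}
Assign each point to one of the $k$ covering sets that contains it. Open the corresponding arcs and run the Counter Algorithm. Relays with no assigned point keep a zero counter.

For any other relay $x$, let $Y(t)$ be its counter plus the counters of its assigned sources. In each slot, $Y$ gains a fixed amount $\phi\in(0,Nf]$ and loses either $0$ or $B$. Let $z(t)\in[0,B)$ be the residue of $\phi t$ modulo $B$. Then either $Y(t)=z(t)$ or $Y(t)\ge B+z(t)$.

By Lemma \ref{Counter}(b), $Y(t)\le B+X(t)$, where $X(t)\ge0$ and $\E X(t)\le2B/N+4N^2\le3B/N$. It follows that
\[
\E Y(t)\le z(t)+B\Pr\big(X(t)\ge z(t)\big)+3B/N .
\]
The probability is at most $3/\sqrt N$ whenever $z(t)\ge B/\sqrt N$. The residue sweeps $[0,B)$ in steps of size $\phi=o(B)$. Its long-run average is therefore $(1/2+o(1))B$, and it is below $B/\sqrt N$ for a fraction $o(1)$ of the slots. Hence the long-run average of $\E C_x$ is at most $(1/2+o(1))B$.

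For $i\ne0$, the term $\sigma_i^2/(2\delta)+\lambda_i$ is $O(N^{70})$. By Lemma \ref{Counter}(a) and \eqref{Lambdas}, the delays of the relays sum to at most $(1/2+o(1))\Gamma$. The delays of the sources sum to $O(N^{103})=o(\Gamma)$.

For the drain, $\Pr(S_0^0\ne B)\le\eta+N^2p_B^2\le2\eta$, so $\sigma_0^2\le B+2\eta B^2$. Since $\eta/\delta=32N^{14}$, Lemma \ref{Counter} gives
\[
\bW_0=O\big(N\log B+1/\delta+\eta B/\delta\big)=O(BN^{14})=o(\Gamma).
\]
Altogether,
\begin{equation}
\mathrm{OPT}\le(1/2+o(1))\Gamma .
\label{YesSum}
\end{equation}

\subsection{The No Case}
Take any scheduler and any $T\ge B^8=N^{720}$, and suppose that $\sum_i\bW_i(T)\le\Gamma$. The total average backlog is at most $B\Gamma\le B^4$, so \eqref{Moderate} holds. By \eqref{Lambdas},
\begin{equation}
\sum_v\bQ_v(T)\le\eta\Gamma\le B/N^6=o(f\tau).
\label{SmallSources}
\end{equation}

All flow into $\cS_s$ comes from the points covered by $\cS_s$. By \eqref{Window}, each source has
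\[
\Out_v\le f\tau+Q_v(t_0)+|\cE_v| .
\]
Lemma \ref{Charge}, together with \eqref{Average}, \eqref{Error} and \eqref{SmallSources}, now shows that $\cS_s$ covers an expected fraction at least $1-s-o(1)$ of the points. By the assumption of the no case and Jensen's inequality,
\[
1-s-o(1)\le1-\exp\big(-\E|\cS_s|/k\big)+\theta .
\]
For large $N$, this gives $\E|\cS_s|\ge k\log\frac1{s+2\theta}$ for all $s\in[0,1]$. Integrating over $s$,
\[
\sum_x\E Q_x(t_0)\ge B\int_0^1\E|\cS_s|\,ds\ge kB\,c(\theta),
\]
where $c(\theta)=\int_0^1\log\frac1{s+2\theta}\,ds$. By \eqref{Average} and \eqref{Lambdas},
\begin{equation}
\sum_i\bW_i(T)\ge(c(\theta)-o(1))\Gamma .
\label{NoSum}
\end{equation}
Since $c(\theta)<1$, this also holds when $\sum_i\bW_i(T)>\Gamma$. It therefore holds for every scheduler and every $T\ge N^{720}$, and hence for $\mathrm{OPT}$.

Finally, $c(\theta)\to1$ as $\theta\to0$. For small enough $\theta$ and large $N$, the ratio of the bounds \eqref{NoSum} and \eqref{YesSum} exceeds $2-\varepsilon$. \hfill$\square$

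\end{document}
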